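# A Short Proof of the Offline RL Guarantee for Distributionally Robust Q-Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributionally robust Q-iteration (DRQI) learns from offline data by running value iteration against the worst transition law in a confidence ball. Panaganti, Xu, Kalathil and Ghavamzadeh (2023) bounded its sample complexity under single-policy concentrability. We give a proof of less than a page that uses only the inequalities of Hoeffding, Markov and Jensen. It needs no robust value function, optimal robust policy or fixed point. The reason is that, after any number of iterations, the DRQI policy is exactly optimal in the true environment for a lowered reward. The leading constant improves from $64$ to $2\sqrt3$, and the argument also applies to linear MDPs. Three details of the printed tabular statements need correction, as we show by examples.

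## 1 Introduction

In offline reinforcement learning (RL), a policy must be chosen from a fixed dataset that may cover little of the environment. Pessimistic algorithms succeed as long as the data cover one optimal policy. They either penalize the reward (Jin et al., 2021; Rashidinejad et al., 2021; Li et al., 2024) or plan against the worst plausible model (Uehara and Sun, 2022; Wang et al., 2024).

DRQI is of the second kind. It was proposed by Panaganti et al. (2023), whom we cite as PXKG, with the numbering of their arXiv version. Their main result is the tabular guarantee for total variation balls. It is announced as their Theorem 1 and given in quantitative form as their Theorem 3.

### 1.1 Motivation: Is the Robust MDP Needed in the Analysis?

Existing analyses pass through the exact solution of an auxiliary robust Markov decision process (MDP). To reach the policy that DRQI actually returns, one needs three things:

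- the dynamic programming theory of robust MDPs;
- a comparison of the robust optimum with the true optimum;
- a comparison of the computed policy with the robust optimum.

The algorithm never computes the robust optimum, which suggests a question.

> *Can the guarantee be read directly from the last iterate?*

It can. The iterates start at zero and increase. Hence, when the confidence balls contain the true model, the Bellman residual of each iterate in that model is nonnegative. One telescoping sum then bounds the loss by the residual along the optimal policy.

### 1.2 Comparisons and Contributions

| Proof | Policy analyzed | Main tools |
|---|---|---|
| Uehara and Sun (2022) | exact max-min policy for a non-rectangular set | maximum likelihood bounds, simulation lemma |
| Wang et al. (2024, Th. 1) | exact robust optimum | robust dynamic programming, model concentration, comparison through the robust value |
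| PXKG (Th. 3) | $K$-th iterate | robust dynamic programming, robust amplification lemma, total variation learning bound, value recursion, binomial inverse moments |
| This note (Th. 1) | $K$-th iterate | Hoeffding, Markov, Jensen, one telescoping sum |

*Table 1: Proofs of guarantees for model-based pessimism.*

The individual ideas below are known.

- The telescoping step is Theorem 2 of Xie and Jiang (2020), reproved here in one display. Absorbing a Bellman residual into the reward appears in Xie et al. (2021).
- Jin et al. (2021) analyze finite-horizon pessimism by trapping the residual between zero and a confidence width.
- Sidford et al. (2018) and Rashidinejad et al. (2021) certify a policy through monotone iterates, enforcing monotonicity by an extra algorithmic step. DRQI has this property automatically.
- The union bound over subsets is classical (Weissman et al., 2003; Canonne, 2020), and the count estimate is Chernoff's method.

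**Contributions:** (i) We combine these ideas into a complete proof for the unmodified DRQI algorithm, in which the auxiliary robust MDP plays no role. A single inequality handles both the statistical and the optimization error. (ii) The same inequality gives the linear MDP guarantee. (iii) We identify three necessary corrections to the printed statements (Remark 1).

**Comparison with Uehara and Sun (2022) and Wang et al. (2024):** The shortest earlier argument we know is that of Uehara and Sun. Its pessimism step takes one line, but it concerns an exact max-min policy and is followed by a simulation lemma. Wang et al. treat essentially the same balls as PXKG, again for the exact robust optimum. Transferring either result to the output of DRQI calls for robust dynamic programming (Iyengar, 2005) and a bound on the error from stopping early. Step 2 below replaces all of these parts. Wang et al. also obtain a better rate with smaller uncertainty sets, which is a different algorithm and is not considered here.

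## 2 Preliminaries

**Notations:** Let $\Delta(\mathcal X)$ be the set of distributions on a finite set $\mathcal X$, and write $pV=\sum_x p(x)V(x)$. The total variation distance is
$$D_{\rm TV}(p,q)=\tfrac12\|p-q\|_1=\max_{B\subseteq\mathcal X}\,\bigl(p(B)-q(B)\bigr).$$
If $0\le V\le c$, then $(p-q)V\le c\,D_{\rm TV}(p,q)$. Inequalities between functions are pointwise.

**Markov Decision Process:** The environment is $(\mathcal S,\mathcal A,r,P^o,\gamma,d_0)$. It has $S$ states, $A$ actions, a known reward $r\in[0,1]$, transition laws $P^o_{s,a}$, a discount factor $\gamma\in(0,1)$ and an initial law $d_0$. Put $H=1/(1-\gamma)$. The occupancy measure and the return of a policy $\pi$ are
$$d^\pi(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(s_t=s,a_t=a),\qquad J(\pi)=\mathbb E_{s_0\sim d_0}V^\pi(s_0)=H\,\mathbb E_{d^\pi}r .$$
As in PXKG, $\pi^*$ is a deterministic optimal policy.

**Offline RL:** The data are $N$ independent transitions $(s,a,s')$, with $(s,a)\sim\mu$ and $s'\sim P^o_{s,a}$. The single-policy concentrability coefficient is $C_{\pi^*}=\max_{s,a}d^{\pi^*}(s,a)/\mu(s,a)$, where $0/0=0$. We assume it is finite.

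**Robust Q-Iteration:** Given nonempty sets $\widehat{\mathcal P}_{s,a}\subseteq\Delta(\mathcal S)$, define
$$(\widehat TQ)(s,a)=r(s,a)+\gamma\inf_{p\in\widehat{\mathcal P}_{s,a}}\mathbb E_{s'\sim p}\max_{a'}Q(s',a'),\qquad Q_0=0,\qquad Q_{k+1}=\widehat TQ_k. \tag{1}$$
Let $V_k(s)=\max_aQ_k(s,a)$, and let $\pi_k(s)$ be any maximizing action.

## 3 Distributionally Robust Q-Iteration (DRQI) Algorithm

Let $N(s,a)$ be the number of samples at $(s,a)$. Let $\widehat P^o_{s,a}$ be the empirical law of their next states, taken to be uniform if there are none. Fix $\delta\in(0,1)$ and set
$$L=\max\{S,\,2\log(2SA/\delta)\},\qquad \rho_{s,a}=\sqrt{\frac{L}{\max\{N(s,a),L\}}},$$
$$\widehat{\mathcal P}_{s,a}=\{p\in\Delta(\mathcal S):D_{\rm TV}(p,\widehat P^o_{s,a})\le\rho_{s,a}\}.$$
These are the balls of PXKG. An unvisited pair receives the whole simplex, as in the proof of their Proposition 1. DRQI runs (1) for $K$ steps and returns $\pi_K$.

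**Theorem 1.** *With probability at least $1-\delta$, for all $K\ge0$,*
$$J(\pi^*)-J(\pi_K)\le\frac{2\gamma}{(1-\gamma)^2}\sqrt{\frac{3\,C_{\pi^*}SL}{N}}+\frac{\gamma^K}{1-\gamma}. \tag{2}$$
*In particular, $J(\pi^*)-J(\pi_K)\le\epsilon$ on this event whenever*
$$N\ge\frac{48\,C_{\pi^*}\max\{S^2,\,2S\log(2SA/\delta)\}}{\epsilon^2(1-\gamma)^4}\qquad\text{and}\qquad K\ge H\log(2H/\epsilon).$$

**Proof.** *Step 1: the data.* Fix $(s,a)$, and write $n=N(s,a)$ and $m=N\mu(s,a)$.

If $n\le L$, the ball is the whole simplex. Conditionally on any value $n>L$, the $n$ next states are i.i.d. from $P^o_{s,a}$. Hoeffding's inequality, applied to each of the $2^S$ subsets of $\mathcal S$, therefore gives
$$\mathbb P\bigl(P^o_{s,a}\notin\widehat{\mathcal P}_{s,a}\bigr)\le2^Se^{-2L}\le e^{-L/2}.$$
Also $\mathbb Ee^{-n}\le\mathbb E2^{-n}=(1-\mu(s,a)/2)^N\le e^{-m/2}$, so Markov's inequality gives
$$\mathbb P(m>2n+L)\le e^{-L/2}.$$
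Now $2n+L\le3\max\{n,L\}=3L/\rho_{s,a}^2$ and $2SAe^{-L/2}\le\delta$. Hence, with probability at least $1-\delta$,
$$P^o_{s,a}\in\widehat{\mathcal P}_{s,a}\quad\text{and}\quad\mu(s,a)\rho_{s,a}^2\le3L/N\qquad\text{for all }(s,a). \tag{3}$$
Fix a dataset satisfying (3).

*Step 2: the last iterate.* The operator $\widehat T$ is monotone, and $\widehat T(Q+c)=\widehat TQ+\gamma c$ for constants $c$. Since $Q_1=r$, we have $Q_0\le Q_1\le Q_0+1$. Applying $\widehat T$ to this $k$ times gives
$$Q_k\le Q_{k+1}\le Q_k+\gamma^k .$$
In particular, $0\le V_K\le H$. Define
$$g(s,a)=r(s,a)+\gamma P^o_{s,a}V_K-Q_K(s,a),\qquad b(s,a)=\sup_{p\in\widehat{\mathcal P}_{s,a}}(P^o_{s,a}-p)V_K .$$
Then $g=(Q_{K+1}-Q_K)+\gamma b$, and $b\ge0$ because $p=P^o_{s,a}$ is allowed. Thus $0\le g\le\gamma^K+\gamma b$.

For every policy $\pi$, the bound $Q_K(s,a)\le V_K(s)$ and telescoping give
$$J(\pi)-H\,\mathbb E_{d^\pi}g=\mathbb E_\pi\sum_{t\ge0}\gamma^t\bigl(Q_K(s_t,a_t)-\gamma V_K(s_{t+1})\bigr)\le d_0V_K,$$
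with equality for $\pi=\pi_K$. In other words, $\pi_K$ is optimal in the true model for the reward $r-g$. Comparing it with $\pi^*$ yields
$$J(\pi^*)-J(\pi_K)\le H\bigl(\mathbb E_{d^{\pi^*}}g-\mathbb E_{d^{\pi_K}}g\bigr)\le\gamma H\,\mathbb E_{d^{\pi^*}}b+H\gamma^K. \tag{4}$$

*Step 3: change of measure.* Two members of $\widehat{\mathcal P}_{s,a}$ are at distance at most $2\rho_{s,a}$, so $b\le2H\rho$. By Jensen's inequality and (3),
$$\bigl(\mathbb E_{d^{\pi^*}}\rho\bigr)^2\le\mathbb E_{d^{\pi^*}}\rho^2\le C_{\pi^*}\sum_s\mu(s,\pi^*(s))\,\rho^2_{s,\pi^*(s)}\le\frac{3C_{\pi^*}SL}{N}.$$
Substituting in (4) proves (2). The stated conditions on $N$ and $K$ make each term of (2) at most $\epsilon/2$. ∎

**Remark 1 (relation to the printed statements).** The statistical term in (2) is that of PXKG's Theorem 3, with $2\sqrt3$ in place of $64$. There are three other differences. In each case the printed version fails in general, as Appendix B shows.

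- **(a)** Their Theorem 1 has $\max\{S^2,2\log(2S^2A/\delta)\}$, whereas their Theorem 3 yields $SL$, as we do. The two agree when $2\log(2SA/\delta)\le S$. The factor $S$ in front of the logarithm cannot be dropped for all $\delta$.
- **(b)** Their statements both average over the dataset and say "with probability at least $1-\delta$". We bound the loss for every dataset in an event of that probability, and hence also its conditional mean on that event. The unconditional mean satisfies (2) with $\delta H$ added. Some such term is necessary.
- **(c)** Their Theorem 3 has the optimization term $2\gamma^{K+1}H^2$. Ours is no larger for $\gamma\ge1/3$, and theirs can fail for $\gamma<1/3$. This does not affect the sample complexity.

**Remark 2 (other uncertainty sets).** The proof holds for any larger $L$. It therefore covers the Wasserstein balls of PXKG, with their unspecified constant large enough, because the Wasserstein distance for the discrete metric is $D_{\rm TV}$. Step 2, including (4), holds for arbitrary sets that contain the true transition laws. The KL and chi-square variants need separate concentration bounds for this containment, which we do not reprove.

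## 4 Linear-MDP Distributionally Robust Q-Iteration (LM-DRQI) Algorithm

Let $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ be a known feature map, and let $e_1,\dots,e_d$ be the coordinate vectors. In this section and Appendix C, $(s_t,a_t,s'_t)$ denotes the $t$-th sample and $\phi_t=\phi(s_t,a_t)$. Put
$$\Sigma=\mathbb E_{d^{\pi^*}}[\phi\phi^\top],\qquad\Lambda_N=\frac1N\Bigl(I+\sum_{t=1}^N\phi_t\phi_t^\top\Bigr).$$

**Assumption 1.** We have $P^o_{s,a}=\sum_i\phi_i(s,a)\nu^o_i$ and $r=\phi^\top\theta$, where $\phi(s,a)$ is a probability vector, $\nu_i^o\in\Delta(\mathcal S)$ and $\|\theta\|_2\le\sqrt d$. Each matrix $\Sigma_{ij}e_ie_j^\top$ is positive semidefinite.

The normalizations of $\phi$ and $\nu^o$ are those used in PXKG's proofs. They state no bound on $\theta$, and we take the one in the definition of Jin et al. (2020), which they cite. The semidefiniteness condition is theirs, and it is restrictive: testing it on $e_i\pm e_j$ shows that $\Sigma$ is diagonal.

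**Assumption 2 (sufficient coverage).** For some $C^\dagger_{\rm sc}>0$, with probability at least $1-\delta$, we have $\Lambda_N\succeq I/N+C^\dagger_{\rm sc}\,d\,\Sigma_{ii}e_ie_i^\top$ for all $i$.

With $\iota=\log(NdH/\delta)$, define
$$\widehat\nu_i(s')=\frac1N\sum_te_i^\top\Lambda_N^{-1}\phi_t\,\mathbf 1\{s'_t=s'\},\qquad\rho_i=c_1\iota H\sqrt{\frac{d\,\Lambda_N^{-1}(i,i)}{N}},$$
$$\mathcal V=\Bigl\{\max_a\phi(\cdot,a)^\top w:\|w\|_2\le H\Bigr\},\qquad\widehat{\mathcal M}_i=\Bigl\{\nu\in\Delta(\mathcal S):\sup_{V\in\mathcal V}|(\nu-\widehat\nu_i)V|\le\rho_i\Bigr\}.$$
LM-DRQI is iteration (1) with $\widehat{\mathcal P}_{s,a}=\{\sum_i\phi_i(s,a)\nu_i:\nu_i\in\widehat{\mathcal M}_i\}$. If some $\widehat{\mathcal M}_i$ is empty, the output is arbitrary.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $N\ge3$ and $c_1\ge6$. With probability at least $1-2\delta$, for all $K\ge0$,*
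$$J(\pi^*)-J(\pi_K)\le\frac{2\gamma c_1\iota}{(1-\gamma)^2}\sqrt{\frac{d\operatorname{rank}(\Sigma)}{C^\dagger_{\rm sc}N}}+\frac{\gamma^K}{1-\gamma}.$$

This gives the sample complexity $\widetilde O\bigl(d\operatorname{rank}(\Sigma)/(C^\dagger_{\rm sc}(1-\gamma)^4\epsilon^2)\bigr)$ of PXKG's Theorem 2. The second $\delta$ accounts for the possible failure of the event in Assumption 2. The proof, in Appendix C, is another application of (4).

## 5 Conclusion

The DRQI guarantee rests on two facts: the iterates increase, and the confidence balls contain the true model. Together they make the output optimal for a lowered reward, and concentrability bounds the amount of lowering along $\pi^*$. Sets too small to contain the true model, such as those in the sharper result of Wang et al. (2024), would need another way to bound the residual from below.

# Supplementary Materials

## A Useful Technical Results

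**Lemma 1 (Hoeffding, 1963).** *If $X_1,\dots,X_n$ are independent and $X_t$ takes values in an interval of length $\ell_t$, then for $x>0$,*
$$\mathbb P\Bigl(\sum_t(X_t-\mathbb EX_t)\ge x\Bigr)\le\exp\Bigl(-2x^2\Big/\sum_t\ell_t^2\Bigr).$$

**Lemma 2 (Vershynin, 2018, Corollary 4.2.13).** *A Euclidean ball of radius $R$ in $\mathbb R^d$ contains an $\varepsilon$-net with at most $(1+2R/\varepsilon)^d$ points.*

Lemma 2 is used only for Theorem 2.

## B Examples for DRQI

These examples justify Remark 1 and are not needed for Theorem 1.

The states are $1,\dots,M$ together with two absorbing states $+$ and $-$, which pay $1$ and $0$ per step. The initial law is uniform on $\{1,\dots,M\}$. There are two actions. In states $1,\dots,M$:

- *stop* pays $\eta$ and leads to $-$;
- *go* pays $0$ and leads to $+$ with probability $q$, and to $-$ otherwise.

Their values are $\eta$ and $\gamma Hq$, respectively.

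**(a) The product $SL$ is necessary.** Take $\gamma=\eta=1/2$, $q=1$ and $\mu=d^{\pi^*}$. Then *go* is optimal and $C_{\pi^*}=1$. If $N(s,\text{go})\le L$, the ball at that pair is the whole simplex. So for $K\ge1$,
$$Q_K(s,\text{go})=\gamma\min_{s'}V_{K-1}(s')<Q_K(s,\text{stop}).$$
If $N\le ML/2$, this occurs in at least half of the $M$ states, and the loss is at least $1/4$ for every dataset. With $\delta=e^{-S^2}$ and $\epsilon=1/5$, DRQI thus fails for all $N\le(S-2)S^2$. The expression printed in PXKG's Theorem 1 is only $O(S^2)$ here.

**(b) At fixed $\delta$, the mean loss need not tend to zero.** Take $M=1$, $\gamma=1/2$, $q=1/10$ and $\eta=1/5$, so that *stop* is optimal. Let $\mu$ be $(1-1/N)d^{\pi^*}$ plus mass $1/N$ at $(1,\text{go})$. Then $C_{\pi^*}\le2$ for $N\ge2$.

Put $n_0=\lceil4L\rceil$. Consider the event that $(1,\text{go})$ is sampled exactly $n_0$ times and always leads to $+$. As $N\to\infty$, its probability tends to $10^{-n_0}/(e\,n_0!)>0$. On this event, every law in that pair's ball gives $+$ mass at least $1/2$. Hence $Q_K(1,\text{go})\ge1/4$ for all $K\ge2$.

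The point mass at $-$ lies in the balls at $(1,\text{stop})$ and at state $-$, so $Q_K(1,\text{stop})=1/5$. DRQI therefore loses $1/10$ with probability bounded away from zero as $N\to\infty$.

**(c) The optimization term.** Take $M=q=K=1$, $0<\eta<\min\{1,\gamma H\}$ and $\mu=d^{\pi^*}$. Since $Q_1=r$, DRQI chooses *stop* and loses $\gamma H-\eta$ for every $N$. If $\gamma<1/3$ and $\eta$ is small, this exceeds $2\gamma^2H^2$, while the statistical term tends to zero.

## C Results and Proofs of LM-DRQI

The following is the usual fixed-design estimate for ridge regression (see Chu et al., 2011), combined with a net as in Jin et al. (2020).

**Proposition 1.** *Under the hypotheses of Theorem 2, with probability at least $1-\delta$, we have $\nu_i^o\in\widehat{\mathcal M}_i$ for all $i$.*

**Proof.** Condition on all the pairs $(s_t,a_t)$. The next states are then independent. Fix $i$, and put $u=(N\Lambda_N)^{-1}e_i$ and $\alpha_t=u^\top\phi_t$. Then
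$$e_i=u+\sum_t\alpha_t\phi_t,\qquad\sigma^2:=\frac{\Lambda_N^{-1}(i,i)}N=\|u\|_2^2+\sum_t\alpha_t^2.$$
The first identity gives
$$(\widehat\nu_i-\nu_i^o)V=Z(V)-\sum_ju_j\,\nu_j^oV,\qquad Z(V)=\sum_t\alpha_t\bigl(V(s'_t)-P^o_{s_t,a_t}V\bigr).$$
Every $V\in\mathcal V$ satisfies $|V|\le H$, so $|\sum_ju_j\nu^o_jV|\le\sqrt d\,H\sigma$. For fixed $V$, Lemma 1 gives $\mathbb P(|Z(V)|>H\sigma x)\le2e^{-x^2/2}$.

By Lemma 2 and $\|\phi\|_2\le1$, the class $\mathcal V$ has an $(H/\sqrt N)$-net in the supremum norm with at most $(3\sqrt N)^d$ elements. Replacing $V$ by a nearest net point changes $Z(V)$ by at most $(2H/\sqrt N)\sum_t|\alpha_t|\le2H\sigma$.

Choose $x^2=2d\log(6dN/\delta)$, which is at most $6d\iota$ because $\iota\ge1$. A union bound over the net and over $i$ shows that, with probability at least $1-\delta$, for every $i$,
$$\sup_{V\in\mathcal V}|(\widehat\nu_i-\nu_i^o)V|\le H\sigma\bigl(\sqrt d+2+\sqrt{6d\iota}\bigr)\le6\iota H\sqrt d\,\sigma\le\rho_i.\qquad∎$$

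**Proof of Theorem 2.** Work on the events of Proposition 1 and Assumption 2. Then $P^o_{s,a}\in\widehat{\mathcal P}_{s,a}$ for all $(s,a)$, so Step 2 of the proof of Theorem 1 applies. It remains to bound $b$ in (4).

For $K\ge1$, we have $Q_K=\phi^\top w$ with $w_i=\theta_i+\gamma\inf_{\nu\in\widehat{\mathcal M}_i}\nu V_{K-1}$. Hence $\|w\|_2\le\sqrt d\,(1+\gamma H)=\sqrt d\,H$, and so $V_K/\sqrt d\in\mathcal V$. This membership also holds for $K=0$. Therefore
$$b(s,a)\le2\sqrt d\sum_i\phi_i(s,a)\rho_i .$$
Testing Assumption 2 on the vector $\Lambda_N^{-1}e_i$ gives $\Sigma_{ii}\Lambda_N^{-1}(i,i)\le1/(C^\dagger_{\rm sc}d)$. Since $\Sigma$ is diagonal, exactly $\operatorname{rank}(\Sigma)$ of its entries are nonzero. Thus
$$\bigl(\mathbb E_{d^{\pi^*}}b\bigr)^2\le4d\sum_i\Sigma_{ii}\rho_i^2\le\frac{4c_1^2\iota^2H^2\,d\operatorname{rank}(\Sigma)}{C^\dagger_{\rm sc}N}.$$
Substituting in (4) proves the theorem. ∎
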